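# Extreme Points of the Multi-Budgeted Metric Steiner Network LP: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the metric Survivable Network Design problem with linear budgets, where each edge is counted in at most $f$ budgets. The main theorem of Stamoulis [14] asserts that every extreme point of the natural LP relaxation has a coordinate of value at least $1/(f+2)$. As stated, this is false for every $f\ge2$. We prove a corrected form with the same constant: if the cost and every length satisfy the triangle inequality, then each extreme point either has such a coordinate or can be shortcut at a non-terminal vertex. In particular, some optimal extreme point has one. For $f\ge 2$ the proof consists of one shortcut and a double count.

The statement about optimal extreme points fails for residual LPs, so it does not yield the $(f+2,f+2)$ bi-criteria algorithm announced in [14]. We prove that guarantee when there are at most $f$ budgets in total, and for metric Steiner trees. We leave it open for general metric instances. If the triangle inequality is required only inside each budget, no constant guarantee is possible unless P = NP, even for $f=1$.

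## 1 Introduction

How cheaply can a network be made to survive link failures when its links also consume limited resources? In the *Survivable Network Design* (SND) or *Steiner Network* problem we are given a complete graph $(V,E)$, costs $c:E\to\mathbb Q_{\ge0}$, and integer requirements $r(u,v)\ge0$, not all zero. We seek a cheapest $H\subseteq E$ that contains $r(u,v)$ edge-disjoint $u$–$v$ paths for every pair. Each edge may be used once. A vertex is a *terminal* if it belongs to a pair with positive requirement.

The *multi-budgeted* problem adds constraints $\ell_j(H)\le L_j$. The length $\ell_j:E\to\mathbb Q_{\ge0}$ is zero on the edges that take no part in budget $j$. An instance has *frequency at most $f$* if each edge has positive length in at most $f$ budgets. It is *metric* if $c$ and every $\ell_j$ satisfy the triangle inequality on all triples of vertices. This is the form in which the metric assumption is used in [14, Claim 6].

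**Definition 1.** An *$(\alpha,\beta)$ bi-criteria algorithm* takes a feasible instance with optimal cost $opt$. In polynomial time it returns a set $H$ that meets all connectivity requirements, with $c(H)\le\alpha\cdot opt$ and $\ell_j(H)\le\beta L_j$ for all $j$.

Let $\delta(S)$ be the set of edges with exactly one end in $S$. Put $h(S)=\max\{r(u,v):u\in S,\ v\notin S\}$, with $h(\emptyset)=h(V)=0$. The LP relaxation minimizes $c^Tx$ over

$$\mathcal P=\{x\in[0,1]^E:\ x(\delta(S))\ge h(S)\ \ \forall S\subseteq V,\quad \ell_j^Tx\le L_j\ \ \forall j\}.$$

Without budgets, Jain [6] proved that every extreme point has a coordinate of value at least $1/2$. His proof applies to every *weakly supermodular* function. This is a function $g:2^V\to\mathbb Z$ with $g(\emptyset)=g(V)=0$ such that, for all $A,B$,

$$g(A)+g(B)\le\max\{g(A\cap B)+g(A\cup B),\ g(A\setminus B)+g(B\setminus A)\}.$$

The function $h$ is weakly supermodular, and so is the *residual* function $h(S)-|\delta(S)\cap H|$ for any $H\subseteq E$ [6]. One can therefore buy a large coordinate and repeat.

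### 1.1 Generalizations of the SND problem

For degree bounds $b_v$, Louis and Vishnoi [12] obtain cost $2\cdot opt$ and degrees at most $2b_v+2$. Fukunaga and Nagamochi [4] study weighted degrees. For a single budget, Krysta [9] obtains a coordinate of value at least $1/3$. Laddha, Singh and Vempala [10] give a $k$-approximation for minimizing the maximum of $k$ cost functions. Taziki and Vakilian [15] obtain a logarithmic dependence on the number of cost functions for connectivity augmentation and uniform connectivity.

Stamoulis [14] sought bounds that depend on the frequency rather than on the number of budgets. He makes two claims about metric instances.

* **(E)** Every extreme point of $\mathcal P$, for a weakly supermodular requirement function, has a coordinate of value at least $1/(f+2)$. This is Theorem 2 of [14], which that paper calls its main theorem.
* **(A)** There is an $(f+2,f+2)$ bi-criteria algorithm. This is Theorem 1 of [14], deduced there from (E).

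### 1.2 Our Contribution

Claim (E) is false, so it cannot be proved as printed. The argument in [14] does not work with an arbitrary extreme point throughout: it replaces the point by a shortcut version. We prove the statement with that step made explicit.

A *shortcut of $x\in\mathcal P$ at $v$* is a point of $\mathcal P$ obtained, for some $\varepsilon>0$, in one of two ways:

* lower one coordinate $x_{uv}$ by $\varepsilon$; or
* lower $x_{uv}$ and $x_{vw}$ by $\varepsilon$ and raise $x_{uw}$ by $\varepsilon$, where $u\neq w$.

**Theorem 1.** *In a metric instance of frequency at most $f$, every extreme point of $\mathcal P$ has a coordinate of value at least $1/(f+2)$ or has a shortcut at a non-terminal vertex. Consequently:*

1. *If all vertices are terminals, every extreme point has such a coordinate.*
2. *If $\mathcal P\ne\emptyset$, an optimal extreme point with such a coordinate can be found in polynomial time.*

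The argument in [14] uses a charging scheme, a three-way case analysis, two shortcutting procedures, and an inversion of those procedures to show that they preserve extreme points. We use the metric assumption to count the budgets directly. On $n$ vertices, a metric length is either a multiple of a degree constraint or positive on at least $2(n-2)$ pairs. So only about $fn/4$ budgets matter, and they are too few to determine a point whose coordinates are all small.

The other ingredients are known. The uncrossing is Jain's [6]. The shortcut lemma is the splitting-off argument behind the parsimonious property of Goemans and Bertsimas [5]; see also [2]. For $f\le1$ we use the counting of Nagarajan, Ravi and Singh [13]; see also [3]. We include proofs of all three.

Theorem 1 differs from (E) in allowing a shortcut and in concerning only the function $h$. Both changes are necessary.

**Theorem 2.** *For every $k\ge3$ there are metric instances of frequency 2, with no length exceeding its budget, in which:*

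1. *$\mathcal P$ has an extreme point whose coordinates are all at most $1/k$.*
2. *For some $H\subseteq E$, the residual LP on $E\setminus H$ is feasible, and every optimal solution has all coordinates at most $1/k$.*

Because of part 2, Theorem 1 cannot simply be iterated. **We neither prove nor refute (A) for general metric instances.** Known rounding methods give it in two cases.

**Theorem 3.**

1. *With at most $f$ nonzero length functions in total, metric or not, there is an $(f+2,f+2)$ bi-criteria algorithm. This covers metric instances with $f\le1$, and instances whose lengths are positive on all edges.*
2. *For metric instances of frequency at most $f$ in which a set $T$ is to be connected (Steiner tree), there is a $(2,f+2)$ bi-criteria algorithm.*

In [14], claim (A) is also applied with $f=1$ to arbitrarily many disjoint color classes. Such instances are not metric in our sense (Lemma 4). They suggest a weaker reading, in which the triangle inequality is required only for triangles inside one class. Under that reading (A) is false unless P = NP.

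**Theorem 4.** *Unless P = NP, there is no $(\alpha,\beta)$ bi-criteria algorithm with constant $\beta$ for the following instances: one pair has requirement 1, all costs are 1, the edges are partitioned into color classes, and each budget bounds the number of edges in one class.*

### 1.3 Applications

Theorem 1 covers any mixture of degree bounds, bounds on the number of links leaving a region, and bounds on total length in a metric. For example, limits on the links leaving each of many disjoint regions have frequency at most 2.

## 2 Characterization of Extreme Point Solutions

Suppose $x\ge0$ satisfies $x(\delta(S))\ge g(S)$ for all $S$, where $g$ is weakly supermodular. Let $F$ be the support of $x$, and let $\chi_S\in\mathbb R^F$ be the characteristic vector of $\delta(S)\cap F$. A set $S$ is *tight* if $x(\delta(S))=g(S)$. Two sets *overlap* if they intersect and neither contains the other. A family is *laminar* if no two of its members overlap.

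**Lemma 1 (uncrossing).** *For tight sets $A,B$, one of the following holds:*

* *(a) $A\cap B$ and $A\cup B$ are tight, and $\chi_A+\chi_B=\chi_{A\cap B}+\chi_{A\cup B}$.*
* *(b) $A\setminus B$ and $B\setminus A$ are tight, $\chi_A+\chi_B=\chi_{A\setminus B}+\chi_{B\setminus A}$, and no edge of $F$ joins $A\cap B$ to $V\setminus(A\cup B)$.*

*Moreover, the span of the vectors of the tight sets has a basis $\{\chi_S:S\in\mathcal L\}$, where $\mathcal L$ is a laminar family of tight sets.*

*Proof.* Write $\chi_{X,Y}$ for the characteristic vector of the edges of $F$ between $X$ and $Y$. Then

$$\chi_A+\chi_B=\chi_{A\cap B}+\chi_{A\cup B}+2\chi_{A\setminus B,\,B\setminus A}=\chi_{A\setminus B}+\chi_{B\setminus A}+2\chi_{A\cap B,\,V\setminus(A\cup B)}.$$

Choose the identity for which the weak supermodular inequality holds, and take its inner product with $x$. Both new sets must be tight and the last term must vanish. This gives (a) or (b).

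Let $\mathcal M$ be a maximal laminar family of tight sets. Suppose some tight set has its vector outside the span of the vectors of $\mathcal M$. Choose such a set $A$ that overlaps the fewest members of $\mathcal M$. By maximality, $A$ overlaps some $B\in\mathcal M$.

None of $A\cap B$, $A\cup B$, $A\setminus B$, $B\setminus A$ overlaps $B$. Any $C\in\mathcal M$ that overlaps one of them also overlaps $A$, since $C\subseteq B$, $C\supseteq B$ or $C\cap B=\emptyset$. By the choice of $A$, the two tight sets given by (a) or (b) have their vectors in the span. Then so does $A$, a contradiction. We can therefore choose the basis from $\mathcal M$. ∎

**Lemma 2 (one shortcut).** *In a metric instance, let $x\in\mathcal P$ have all coordinates below 1. Then $x$ has a shortcut at every non-terminal $v$ with $x(\delta(v))>0$.*

*Proof.* A set and its complement give the same constraint, so we consider only sets that avoid $v$. Fix $uv\in F$, and let $\mathcal T$ be the family of tight sets that contain $u$ and avoid $v$. If $\mathcal T$ is empty, we can lower $x_{uv}$ slightly.

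Otherwise, the edge $uv$ rules out case (b) of Lemma 1 for any two members of $\mathcal T$. So $\mathcal T$ is closed under union and has a largest member $X$. If every $F$-neighbor of $v$ lay in $X$, we would have

$$x(\delta(X\cup\{v\}))=x(\delta(X))-x(\delta(v))<h(X)=h(X\cup\{v\}),$$

where the last equality holds because $v$ is not a terminal. Hence there is an edge $vw\in F$ with $w\notin X$.

Lower $x_{uv}$ and $x_{vw}$ by $\varepsilon$ and raise $x_{uw}$ by $\varepsilon$. This decreases only the cuts of sets that contain both $u$ and $w$, and none of these is tight. By the triangle inequality, no $\ell_j^Tx$ increases. For small $\varepsilon$ the new point lies in $\mathcal P$. ∎

The next two lemmas enter Theorem 1 only for $f\le1$. The case $f=0$ is Jain's theorem.

**Lemma 3 (few budgets).** *In any graph with edge set $E'$, let $g$ be weakly supermodular and positive on some set. Let $x$ be an extreme point of the subset of $[0,1]^{E'}$ defined by the constraints $x(\delta(S))\ge g(S)$ and by $m$ further linear inequalities. Then $x_e\ge1/(m+2)$ for some $e$.*

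*Proof.* Suppose $x_e<1/(m+2)\le 1/2$ for all $e$, and take $\mathcal L$ from Lemma 1. As $x$ is extreme, $|F|\le|\mathcal L|+m$. Let $F[S]$ be the set of edges of $F$ with both ends in $S$. We show by induction that every $S\in\mathcal L$ satisfies

$$|\{Z\in\mathcal L:Z\subseteq S\}|\le|F[S]|+x(\delta(S)).\tag{1}$$

Let $Z_1,\dots,Z_p$, with $p\ge0$, be the maximal members of $\mathcal L$ properly contained in $S$. Put $D=F[S]\setminus\bigcup_iF[Z_i]$. The number

$$|D|+x(\delta(S))-\sum_i x(\delta(Z_i))$$

is an integer by tightness, so it suffices to show that it is positive. An edge of $D$ contributes at least $1-2x_e>0$, and any other edge contributes $0$ or $x_e$. If all contributions were zero, we would have $\chi_S=\sum_i\chi_{Z_i}$, contrary to independence. This proves (1).

Let $D_0$ be the set of edges of $F$ that lie inside no member of $\mathcal L$. Then $x(D_0)\ge1$: either $\mathcal L=\emptyset$ and $D_0=F$, or $D_0$ contains $\delta(R)\cap F$ for a maximal $R\in\mathcal L$, and $x(\delta(R))$ is a positive integer. Hence $|D_0|>m+2$. Summing (1) over the maximal members of $\mathcal L$ gives

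$$|F|-|\mathcal L|\ \ge\ \sum_{e\in D_0}(1-2x_e)\ >\ |D_0|\,\frac m{m+2}\ \ge\ m,$$

a contradiction. ∎

**Lemma 4.** *A metric instance of frequency at most $f\le1$ has at most $f$ nonzero length functions.*

*Proof.* This is clear for $f=0$. Let $f=1$ and $\ell_j(uv)>0$. Every other vertex has positive $\ell_j$-distance from $u$ or from $v$, so the support of $\ell_j$ connects $V$. Any other length vanishes on this support, and hence everywhere by the triangle inequality. ∎

**Proof of Theorem 1.** For $f\le1$, the first assertion follows from Lemmas 3 and 4. Let $f\ge2$. Suppose that an extreme point $x$ has all coordinates below $1/(f+2)$ and has no shortcut at a non-terminal.

Let $U$ be the set of endpoints of edges of $F$, and let $n=|U|$. By Lemma 2 every $v\in U$ is a terminal. Thus $x(\delta(v))\ge1$, and $v$ meets at least $f+3$ edges of $F$. It follows that $n\ge f+4$ and

$$|F|\ge\frac{(f+3)n}2.\tag{2}$$

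Call a budget *wide* if its length is positive on at least $2(n-2)$ pairs from $U$. Each pair has positive length in at most $f$ budgets. Since $n\ge4$, the number of wide budgets is at most

$$\frac{f\binom n2}{2(n-2)}\le\frac{f(n+2)}4.$$

Now let $j$ be a budget that is not wide. Being at $\ell_j$-distance zero is an equivalence relation on $U$. No union of its classes has size between $2$ and $n-2$, because at least $2(n-2)$ pairs leave such a set. So some class has at least $n-1$ elements, and $\ell_j$ vanishes inside $U\setminus\{v\}$ for some $v\in U$. By the triangle inequality, $\ell_j(uv)$ is the same for all $u\in U\setminus\{v\}$. On $F$, therefore, $\ell_j$ is a multiple of $\chi_{\{v\}}$.

As $x$ is extreme, the tight cut and budget constraints, restricted to $F$, span $\mathbb R^F$. Take $\mathcal L$ from Lemma 1. Then $\mathbb R^F$ is spanned by the wide budgets together with the vectors of the family

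$$\{S\cap U:S\in\mathcal L\}\ \cup\ \{\{v\}:v\in U\}.$$

This is a laminar family on $n$ points, so it has at most $2n-2$ members other than $\emptyset$ and $U$. Hence

$$|F|\le2n-2+\frac{f(n+2)}4.\tag{3}$$

Together, (2) and (3) give $(f-2)(n-2)+4\le0$, which is false.

Item 1 is immediate. For item 2, choose an extreme point of the optimal face that minimizes $\sum_ex_e$. It can be found by the ellipsoid method with minimum-cut separation. A shortcut would lower this sum without raising the cost, so this point has none. ∎

**Remark.** The threshold in Theorem 1 can also be taken to be $2/(f+12)$, which is better for $f>8$. If all coordinates are smaller than this, then $n>(f+12)/2$ and $|F|>(f+12)n/4$. With (3) this gives $n<f/2-2$, a contradiction.

**Proof of Theorem 2.** *Part 1.* Take $k$ internally disjoint $s$–$t$ paths $\Pi_1,\dots,\Pi_k$ with $k$ edges each, and call their edges *links*. The instance is the complete graph on their vertices, with unit costs and the single requirement $r(s,t)=1$.

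Let $\ell_i(e)=1$ if $e$ meets an inner vertex of $\Pi_i$, and $\ell_i(e)=0$ otherwise. Put $L_i=1$. These lengths are metric and have frequency 2. The vector $x$ with value $1/k$ on the links and $0$ elsewhere lies in $\mathcal P$.

Let $y\in\mathcal P$ be supported on the links. By budget $i$, the smallest value of $y$ on $\Pi_i$ is at most $1/k$. One link from each path forms an $s$–$t$ cut among the links, so these $k$ minima sum to at least 1. Each minimum therefore equals $1/k$, and the budgets force $y=x$. So $\{x\}$ is a face of $\mathcal P$.

*Part 2.* Expand each inner vertex of each $\Pi_i$ into an edge, and let $H$ be the set of these new edges. Each path now alternates between its $k$ links and edges of $H$. On the complete graph on these vertices, define the following instance.

* The pair $s,t$ has requirement 1, as do the two ends of each edge of $H$.
* The cost is the shortest-path distance in the union of the paths, where links weigh 0 and edges of $H$ weigh 1.
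* For each $i$, partition $V$ into the two-element sets given by $H\cap\Pi_i$ and one class holding all other vertices. Let $\ell_i$ be 1 between classes and 0 within them, and put $L_i=1$.

This instance is metric, has frequency 2, and satisfies $\ell_i(H)=0$. In the residual LP, the value $1/k$ on every link is feasible and has cost 0. So an optimal solution $y$ uses only edges of cost 0.

For a link $e$, let $B_e$ be the set of edges of cost 0 that meet an end of $e$ other than $s$ and $t$. These sets cover all edges of cost 0. The $k$ sets belonging to $\Pi_i$ are disjoint and $\ell_i=1$ on them, so their $y$-values sum to at most 1.

Choose one link $e_i$ on each path, and let $S$ be the side containing $s$. No edge of $H$ leaves $S$, and every edge of cost 0 that leaves $S$ lies in some $B_{e_i}$. Hence $\sum_iy(B_{e_i})\ge1$. As in part 1, it follows that $y(B_e)=1/k$ for every link $e$. ∎

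## 3 Bi-criteria Algorithms and Their Limits

Part 1 of Theorem 3 uses Jain's iteration, as in [9, 10].

**Algorithm 1** (for at most $f$ nonzero length functions).

1. Set $H=\emptyset$ and $\alpha=f+2$.
2. While $H$ violates a connectivity requirement:
   * Find an extreme point minimizing $c^Tx$ over $x\in[0,1]^{E\setminus H}$, subject to $x(\delta(S))\ge h(S)-|\delta(S)\cap H|$ for all $S$ and $\ell_j^Tx\le L_j-\ell_j(H)/\alpha$ for all $j$.
   * Add to $H$ an edge with $x_e\ge1/\alpha$.
3. Return $H$.

**Proof of Theorem 3.** *Part 1.* Lemma 3 supplies the edge $e$ in each iteration. The restriction of $x$ to the remaining edges is feasible for the next LP. So the LP stays feasible, and its value drops by at least $c(e)/\alpha$. Summing over the at most $|E|$ iterations gives $c(H)\le\alpha\cdot opt$. Feasibility of the LP for the final $H$ gives $\ell_j(H)\le\alpha L_j$. The two special cases follow from Lemma 4 and from the definition of frequency.

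*Part 2.* We use the relaxation method for degree-bounded matroids and crossing spanning trees [8, 1]. An optimal solution contains a tree that connects $T$, so $\ell_j(uv)\le L_j$ for all $u,v\in T$. Doubling and shortcutting this tree gives a path with vertex set $T$, cost at most $2\cdot opt$, and $j$-th length at most $2L_j$ for every $j$.

Let $J$ initially contain all budgets. Find an extreme point $y$ minimizing $c^Ty$ over the spanning tree polytope on $T$, subject to $\ell_j^Ty\le2L_j$ for $j\in J$. Permanently fix the integral coordinates of $y$, and let $F$ be the set of fractional ones. If $F=\emptyset$, return the tree $y$. Otherwise remove from $J$ a budget with

$$\sigma_j:=\sum_{e\in F:\ \ell_j(e)>0}(1-y_e)\le f$$

and solve again.

To see that such a budget exists, we use a standard fact [11, Chapter 5]: at any point of a matroid base polytope, the tight rank constraints are spanned by those of a chain of tight edge sets. The distinct nonempty intersections of this chain with $F$ have distinct positive integer $y$-values, so there are at most $y(F)$ of them. As $y$ is extreme, $|J|\ge|F|-y(F)>0$. On the other hand,

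$$\sum_{j\in J}\sigma_j\le f\,(|F|-y(F))\le f|J|.$$

So $\sigma_j\le f$ for some $j\in J$.

The LP value never increases, so the final tree costs at most $2\cdot opt$. If budget $j$ was removed at the point $y$, the final tree has $j$-th length at most $\ell_j^Ty+\sigma_jL_j\le(f+2)L_j$. For any other budget its length is at most $2L_j$. ∎

**Proof of Theorem 4.** We take the recursive reduction of Kasperski and Zieliński [7] for min-max paths and subdivide its edges.

Given a 3-CNF formula, we build $s$–$t$ multigraphs $G_d$, each with a family $\mathcal C_d$ of edge sets. The graph $G_0$ is a single edge $e$, and $\mathcal C_0=\{\{e\}\}$. To form $G_{d+1}$, take one copy of $G_d$ for each occurrence of a literal. Put the copies of each clause in parallel, and put the clauses in series. The family $\mathcal C_{d+1}$ consists of all unions $C'\cup C''$, where $C'$ and $C''$ are members of $\mathcal C_d$ in the copies of two contradictory occurrences.

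The *load* of an $s$–$t$ path $\Pi$ in $G_d$ is $\max_{C\in\mathcal C_d}|\Pi\cap C|$. Induction on $d$ gives two facts.

* If the formula is satisfiable, some path has load at most 1. Follow one true literal in each clause, using such a path inside its copy. No two contradictory copies are both used.
* If it is not, every path has load at least $2^d$. A path crosses one copy per clause, two of these copies are contradictory, and their loads add.

Fix a constant $d$ with $2^d>\beta$. Then $G_d$ and $\mathcal C_d$ have polynomial size. Replace each edge $e$ of $G_d$ by a path that has one edge of color $C$ for each $C\in\mathcal C_d$ containing $e$, and two more edges with new private colors. Give all these colors budget 1. Complete the graph, giving all missing edges one last color with budget $1/(2\beta)$. Set $r(s,t)=1$.

If the formula is satisfiable, this instance is feasible. Conversely, a solution that respects the budgets up to a factor $\beta$ avoids the last color. It therefore gives a path of load at most $\beta<2^d$, so the formula is satisfiable. Running the supposed algorithm and checking its output would thus decide 3-SAT. ∎

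## 4 Conclusions

In metric instances, the bound $1/(f+2)$ holds for every extreme point of the initial LP that cannot be shortcut. It fails for arbitrary extreme points and for residual LPs. Whether all metric instances with $f\ge2$ admit an $(f+2,f+2)$ bi-criteria algorithm remains open here. The second example of Theorem 2 suggests that such an algorithm would have to pay for shortcuts across edges it has already bought.

The $(4,4)$ guarantee for weighted degrees in [14] was also deduced from (A). In a metric instance, a length supported on $\delta(v)$ is constant there, so the budget is an ordinary integer degree bound $b_v$. After deleting the vertices with $b_v=0$, the guarantee follows from [12], since $2b_v+2\le4b_v$. We make no claim about it for arbitrary weights.
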